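\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\def\L{\mathsf{L}}
\def\U{\mathsf{U}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\id{\mathrm{id}}
\def\Imp{\mathrm{Imp}}
\def\Impf{\mathrm{Imp}_{\mathrm{fin}}}

\setlist[enumerate]{label={\rm(\arabic*)}, itemsep=0pt, topsep=2pt}

\title{Implications between correspondences for $L$-fuzzy rough approximations and quasivarieties of De~Morgan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

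\begin{document}
\maketitle

\begin{abstract}
Many properties of an $L$-fuzzy relation are expressed by an inequality between two compositions of its lower and upper approximation operators. We ask how the implications between such inequalities depend on the complete De~Morgan Heyting algebra $L$. For finite universes, we prove that every implication valid over $L$ is valid over $M$ if and only if $M$, as a De~Morgan algebra, belongs to the quasivariety generated by the direct factors of $L$. When $L$ and $M$ are finite, the same criterion holds for arbitrary universes. There are exactly $2^{\aleph_0}$ different sets of valid implications, although on finite universes chains give only three. The criterion can fail if both the algebra and the universe are infinite: we construct an implication that holds over every finite Kleene algebra, but not over $[0,1]$.

\smallskip\noindent
\textbf{Keywords:} fuzzy rough set, $L$-fuzzy relation, relational correspondence, De~Morgan algebra, quasivariety
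\end{abstract}

\section{Introduction}

In the theory of rough sets, founded by Z.~Pawlak \cite{Pawlak}, a relation on a universe $U$ assigns a lower and an upper approximation to each subset of $U$. The fuzzy sets of L.~Zadeh \cite{Zadeh} have membership degrees in $[0,1]$, and J.~A.~Goguen \cite{Goguen} allowed the degrees to come from a complete lattice $L$. D.~Dubois and H.~Prade \cite{DP} combined the two theories by approximating fuzzy sets with fuzzy relations.

A correspondence links a property of the relation to a condition on the lower and upper approximation operators $\L$ and $\U$. B.~Pang, J.-S.~Mi and W.~Yao \cite{Pang} studied correspondences when $L$ is a complete De~Morgan Heyting algebra. J.~J\"arvinen and M.~Kondo \cite{JK} gave a uniform treatment based on arbitrary finite compositions of $\L$ and $\U$. With their definitions, we have the following correspondences:
\begin{center}
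\begin{tabular}{ll@{\qquad\qquad}ll}
reflexive & $\id\le\U$ & Euclidean & $\U\le\L\U$\\
symmetric & $\id\le\L\U$ & adjoint & $\U\le\U\L$\\
transitive & $\U\U\le\U$ & functional & $\U\le\L$\\
mediate & $\U\le\U\U$ & &
\end{tabular}
\end{center}

This table is the same for every $L$, but the implications between its entries are not. For instance, every functional and mediate crisp relation is transitive, while this fails over the three-element chain (Example~\ref{ex:two}). In \cite{JK}, several notions of symmetry and seriality are separated by counterexamples over algebras with three or four elements. This suggests the following question.
\begin{quote}
When do two algebras validate the same implications between inequalities of compositions of $\L$ and $\U$, and how many different sets of valid implications are there?
\end{quote}

We show that such implications detect much of the structure of $L$, even though an inequality has only one variable and contains no joins, meets, negations or constants. Let $\Q(L)$ be the quasivariety of De~Morgan algebras generated by the direct factors of $L$. By Theorem~\ref{thm:main}, two algebras $L$ and $M$ validate the same implications on finite universes exactly when $\Q(L)=\Q(M)$. For finite algebras, this is also the criterion on arbitrary universes. There are continuum many possibilities (Corollary~\ref{cor:continuum}). On finite universes, $[0,1]$ validates the same implications as the three-element chain. On arbitrary universes, it differs from every finite chain (Theorem~\ref{thm:interval}).

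To our knowledge, the question has not been considered before. The closest results come from modal logic, where our inequalities are called modal reduction principles \cite{vB}. They concern situations in which the choice of truth values does not matter. Badia, Caicedo and Noguera \cite{BCN} proved that many finitely-valued modal logics define the same classes of crisp frames as classical modal logic. Britz, Conradie and Morton \cite{BCM} showed that many Sahlqvist formulas keep their classical first-order correspondents over perfect Heyting algebras. On the algebraic side, Adams and Dziobiak \cite{AD} proved that there are continuum many quasivarieties of Kleene algebras. P\v{r}enosil \cite{Prenosil} obtained continuum many antivarieties of De~Morgan algebras from graph homomorphisms, and we use his idea for counting. Coding several relations by one is a method going back to Thomason; see \cite{Thomason,KW}. Here we need a coding for fuzzy relations in which both the coding conditions and the operations of the algebra are expressed by inequalities between compositions alone.

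Section~\ref{sec:prelim} contains the definitions and some elementary preservation facts. In Section~\ref{sec:encoding} we prove a general coding theorem and use it to express the existence of a homomorphism by the failure of an implication. Section~\ref{sec:main} gives the classification, its consequences, and the result on $[0,1]$.

\section{Preliminaries}\label{sec:prelim}

We begin with the algebraic background and then define the implications that we study.

\subsection{De Morgan algebras and quasivarieties}

A \emph{De~Morgan algebra} $(L,\vee,\wedge,{}',0,1)$ is a bounded distributive lattice with an antitone involution. It is a \emph{Kleene algebra} if it satisfies $x\wedge x'\le y\vee y'$. It is a \emph{complete De~Morgan Heyting algebra} if its lattice is complete and finite meets distribute over arbitrary joins. The dual distributive law then holds too.

From now on, an \emph{algebra} is a complete De~Morgan Heyting algebra with $0\ne1$. This includes all nontrivial finite De~Morgan algebras. The Heyting implication does not occur in the approximation operators, so \emph{homomorphisms, subalgebras and quasi-identities always refer to the operations $\vee,\wedge,{}',0,1$}. Finitely generated subalgebras are finite.

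We denote by $\mathbf2$, $\mathbf3$ and $\mathbf C_4$ the chains with two, three and four elements. The algebra $\mathbf4=\{0,u,v,1\}$ has incomparable elements $u=u'$ and $v=v'$. It is not a Kleene algebra. The interval $[0,1]$ carries the involution $x'=1-x$. Kalman \cite{Kalman} proved that every De~Morgan algebra embeds in a power of $\mathbf4$, and that every Kleene algebra embeds in a power of $\mathbf3$.

An element $e\in L$ is \emph{central} if $e\wedge e'=0$, or equivalently $e\vee e'=1$. For central $e\ne0$, the interval $L_e=[0,e]$ with the involution $x\mapsto x'\wedge e$ is an algebra, called a \emph{direct factor} of $L$. We have $L_1=L$, and $L\cong L_e\times L_{e'}$ if $e\neq0,1$. We call $L$ \emph{connected} if $0$ and $1$ are its only elements having a lattice complement.

\begin{lemma}\label{lem:factors}
A finite algebra is a product of direct factors, each of which is connected or has a subalgebra isomorphic to $\mathbf4$.
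\end{lemma}

\begin{proof}
Decompose the algebra until the factors have no central elements except their bounds. Suppose that in such a factor $u,v\notin\{0,1\}$ are complements of each other. Then $u'\wedge v'=0$, so $(u\wedge v')\wedge(u'\vee v)=0$. Thus $u\wedge v'$ is central, and hence it equals $0$. Similarly $u'\wedge v=0$, that is, $u\vee v'=1$. Since complements are unique, $v'=v$. In the same way, $u'=u$.
\end{proof}

A \emph{quasivariety} is a class defined by \emph{quasi-identities}, that is, by universal statements saying that finitely many equations imply another equation. We write $\Q(L)$ for the smallest quasivariety containing all direct factors of $L$. We use the following standard description.

\begin{lemma}\label{lem:Q}
For algebras $L$ and $M$, the following are equivalent:
\begin{enumerate}
\item $M\in\Q(L)$;
\item for every finite subalgebra $N$ of $M$ and all $m\nleq n$ in $N$, there is a homomorphism $h$ from $N$ to a direct factor of $L$ with $h(m)\nleq h(n)$;
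\item every finite subalgebra of $M$ embeds in a finite product of direct factors of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a variable $x_k$ for each $k\in N$. The statement ``if $k\mapsto x_k$ is a homomorphism, then $x_m\le x_n$'' is a quasi-identity that fails in $M$. If (1) holds, it fails in some direct factor of $L$, which gives (2). Combining the homomorphisms in (2) gives (3). Finally, quasi-identities are preserved by products and subalgebras, and one that fails in $M$ fails in a finite subalgebra. Hence (3) implies (1).
\end{proof}

\subsection{Approximation operators and implications}

Universes are nonempty. The set $\F_L(U)$ of \emph{$L$-sets} $A\colon U\to L$ has the pointwise operations. The constant $L$-set with value $\alpha$ is $\overline\alpha$, and $\mathbf1=\overline1$. An \emph{$L$-relation} is a map $R\colon U\times U\to L$. Sets and relations with values in $\{0,1\}$ are \emph{crisp}, and we identify them with ordinary sets and relations. The singleton $\{x\}$ is denoted by $I_x$. For a crisp relation $\rho$, we put $\rho(x)=\{y\mid x\mathrel\rho y\}$.

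The \emph{upper} and \emph{lower approximations} determined by $R$ are
\[
\U_R(A)(x)=\bigvee_y\big(R(x,y)\wedge A(y)\big),\qquad
\L_R(A)(x)=\bigwedge_y\big(R(x,y)'\vee A(y)\big).
\]
The \emph{dual} of an operator $f$ on $\F_L(U)$ is $f^d(A)=f(A')'$. Thus $\L_R=\U_R^d$. By \cite{Pang} and \cite[Section~4]{JK}, an operator $f$ has the form $\U_R$ if and only if it preserves arbitrary joins and satisfies $f(\overline\alpha\wedge A)=\overline\alpha\wedge f(A)$. In that case $R(x,y)=f(I_y)(x)$.

A \emph{word} $W$ is a finite sequence of the letters $\L$ and $\U$. The empty word is $\id$. We write $W_R$ for the corresponding composition of $\L_R$ and $\U_R$, and omit $R$ when it is clear. Interchanging the two letters gives a word $W^d$, which denotes the dual operator. A relation $R$ \emph{satisfies the inequality} $S\le T$ if $S_R(A)\le T_R(A)$ for all $A\in\F_L(U)$. An equation stands for two inequalities.

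\begin{definition}
An \emph{implication} $\Gamma\to\varphi$ consists of a finite set $\Gamma$ of inequalities and an inequality $\varphi$. It \emph{fails} for $R$ if $R$ satisfies $\Gamma$ but not $\varphi$. We denote by $\Imp(L)$ the set of implications that fail for no $L$-relation. The set of those that fail for no $L$-relation on a finite universe is $\Impf(L)$.
\end{definition}

\begin{example}\label{ex:two}
A functional and mediate crisp relation is transitive. Indeed, if $x$ is related to $y$, then $y$ is related to itself and to nothing else. Now let $u$ be the middle element of $\mathbf3$, let $\rho$ be a reflexive crisp relation that is not transitive, and put $R(x,y)=u\wedge\rho(x,y)$. Then $\U A\le\overline u\le\L A$ for all $A$, so $R$ is functional. It is also mediate, but it is not transitive.

Similarly, a symmetric and transitive crisp relation is mediate. Over $\mathbf4$, let $U=\{x,y\}$, $R(x,y)=u$, $R(y,x)=v$ and $R(x,x)=R(y,y)=0$. Then $R$ satisfies $\id\le\L\U$ and $\U\U\le\U$, but not $\U\le\U\U$.
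\end{example}

\begin{lemma}\label{lem:preserve}
Let $L$ and $L_i$, $i\in I\neq\emptyset$, be algebras.
\begin{enumerate}
\item Suppose that $U$ or $L$ is finite. If $S_R(X)\le T_R(X)$ for all crisp $X\subseteq U$, then $R$ satisfies $S\le T$.
\item $\Impf(L)=\bigcap_K\Impf(K)$, where $K$ ranges over the finite subalgebras of $L$. If $L$ is finite, then also $\Imp(L)\subseteq\Imp(K)$ for each such $K$.
\item $\Imp(\prod_iL_i)=\bigcap_i\Imp(L_i)$, and the same holds for $\Impf$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $S(A)(x)\nleq T(A)(x)$. Choose a bounded lattice homomorphism $\chi\colon L\to\{0,1\}$ sending the first element to $1$ and the second to $0$. Each join or meet in the definition of $\U$ and $\L$ involves only finitely many distinct elements. By induction on $W$, the set $\chi\circ W(A)$ therefore depends only on $\chi\circ A$. Hence the crisp set $\chi\circ A$ also violates the inequality.

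(2) If $U$ or $L$ is finite, then by (1) a $K$-relation satisfies the same inequalities whether we regard it as a $K$-relation or as an $L$-relation. Moreover, an $L$-relation on a finite universe takes its values in a finite subalgebra.

(3) A relation over the product is a family of $L_i$-relations on one universe. It satisfies an inequality exactly when all its components do. So a counterexample over the product has a component that is a counterexample. Conversely, a counterexample over one $L_i$ can be completed by using the identity relation, which satisfies every inequality, in all other components.
\end{proof}

\section{Encoding results}\label{sec:encoding}

\subsection{A general result}

An operator $f$ on $\F_L(Y)$ is \emph{homogeneous} if it is order-preserving and
\[
f(\overline\alpha\wedge A)=\overline\alpha\wedge f(A),\qquad
f(\overline\alpha\vee A)=\overline\alpha\vee f(A)
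\]
for all $\alpha$ and $A$. Taking $A=\overline\alpha$, we see that $f$ fixes every constant. Duals and compositions of homogeneous operators are homogeneous. The next lemma adapts the conjugate operators of J\'onsson and Tarski \cite{JT}.

\begin{lemma}\label{lem:crisp}
Let $L$ be connected, and let $f$ and $g$ be homogeneous operators on $\F_L(Y)$ with $\id\le g^df$ and $\id\le f^dg$. Then $f=\U_\rho$ and $g=\U_{\rho^{-1}}$ for a crisp relation $\rho$.
\end{lemma}

\begin{proof}
Dualizing the second inequality gives $fg^d\le\id$. Thus $f$ is left adjoint to $g^d$ and preserves all joins. So $f=\U_F$ for an $L$-relation $F$, and similarly $g=\U_G$. We evaluate $I_x\le g^df(I_x)$ at $x$ and $I_y\le f^dg(I_y)$ at $y$, and obtain
\[
G(x,y)'\vee F(y,x)=1,\qquad F(y,x)'\vee G(x,y)=1.
\]
The second equation says that $F(y,x)\wedge G(x,y)'=0$. Hence $F(y,x)$ and $G(x,y)'$ are complements. As $L$ is connected, $F(y,x)=G(x,y)\in\{0,1\}$.
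\end{proof}

Let $M$ be an algebra and $Z$ a nonempty set. A \emph{system} on $Z$ is a finite set $\Theta$ of reflexive $M$-relations that contains the identity relation $\Delta$, the universal relation $\nabla$, and the converse of each of its crisp members. A \emph{$\Theta$-word} is a word in the letters $\U_\theta$ and $\L_\theta$, where $\theta\in\Theta$. It denotes an operator on $\F_M(Z)$. A \emph{law} is an inequality between $\Theta$-words that is true for these operators. We abbreviate $\exists=\U_\nabla$ and $\forall=\L_\nabla$. Thus $\exists A$ and $\forall A$ are constant, with values $\bigvee_zA(z)$ and $\bigwedge_zA(z)$.

\begin{definition}
An \emph{interpretation} of $\Theta$ over an algebra $L$ consists of a nonempty set $Y$ and homogeneous operators $\hat\U_\theta$ on $\F_L(Y)$, for $\theta\in\Theta$, such that:
\begin{enumerate}
\item if $\theta$ is crisp, then $\hat\U_\theta=\U_{\hat\theta}$ for a crisp relation $\hat\theta$ on $Y$;
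\item $\hat\nabla=Y\times Y$.
\end{enumerate}
We put $\hat\L_\theta=(\hat\U_\theta)^d$, and define $\hat f$ for every $\Theta$-word $f$ by composition. The interpretation \emph{satisfies} $f\le g$ if $\hat f\le\hat g$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $\Theta$ be a system of $M$-relations on $Z$, let $\Sigma$ be a finite set of laws, and let $f,g$ be $\Theta$-words. There are an $M$-relation $P$ on a superset of $Z$, which is finite if $Z$ is finite, and an implication $\Gamma\to(S\le T)$ with the following properties.
\begin{enumerate}
\item The relation $P$ satisfies $\Gamma$. Moreover, $S_P(A)|_Z=f(A|_Z)$ and $T_P(A)|_Z=g(A|_Z)$ for every $M$-set $A$.
\item If $L$ is connected and the implication is not in $\Imp(L)$, then some interpretation of $\Theta$ over $L$ satisfies $\Sigma$ but not $f\le g$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\Sigma$ contains the law $\id\le\L_{\theta^{-1}}\U_\theta$ for every crisp $\theta\in\Theta$.

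\smallskip\noindent\emph{Step 1: the relation $P$.}
List the members of $\Theta$ as $\theta_1,\dots,\theta_{\ell-2}$, with $\nabla$ listed twice. The universe of $P$ is the disjoint union of the \emph{layers}
\[
Z_0=Z,\qquad Z_i=Z\times\{1,\dots,\ell-2\}\times\{i\}\quad(1\le i\le\ell-1).
\]
For $z,w\in Z$ and $1\le i,j\le\ell-2$, put
\begin{gather*}
P\big(z,(z,j,1)\big)=P\big((z,j,\ell-1),z\big)=1,\\
P\big((z,j,i),(w,j,i+1)\big)=
\begin{cases}\theta_j(z,w)&\text{if }i=j,\\ \Delta(z,w)&\text{if }i\ne j.\end{cases}
\end{gather*}
All other values are $0$. So $P$ leads from each layer to the next one, cyclically. Since the $\theta_j$ are reflexive, every point lies on a cycle of length $\ell$ whose edges have value $1$. In particular:
\begin{equation}\label{eq:constant}
\text{if $A$ is constantly $\alpha$ on a layer, then so are $\U A$ and $\L A$ on the preceding layer.}
\end{equation}
If $W=W_0W_1\cdots W_{\ell-1}$ is a word of length $\ell$, the definition of $P$ gives
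\begin{equation}\label{eq:block}
W_P(A)|_Z=
\begin{cases}
\bigvee_{j=1}^{\ell-2}(W_j)_{\theta_j}(A|_Z)&\text{if }W_0=\U,\\[2pt]
\bigwedge_{j=1}^{\ell-2}(W_j)_{\theta_j}(A|_Z)&\text{if }W_0=\L.
\end{cases}
\end{equation}

\noindent\emph{Step 2: some special words.}
For $\theta\in\Theta$, choose $j$ with $\theta=\theta_j$. Let $V_\theta$ be the word of length $\ell$ with $\U$ in positions $0$ and $j$, and with $\L$ elsewhere. By reflexivity, $\L_{\theta_i}\le\id\le\U_{\theta_i}\le\exists$ for all $i$. Therefore \eqref{eq:block} shows that on $Z$:
\begin{enumerate}[label={\rm(\roman*)}]
\item $V_\theta$ acts as $\U_\theta$, and $V_\theta^d$ acts as $\L_\theta$;
\item $\L\U^{\ell-1}$ acts as the identity, because $\Delta\in\Theta$;
\item $\U^\ell$ and $\U^i\L\U^{\ell-1-i}$, for $1\le i\le\ell-1$, act as $\exists$, because $\nabla$ is listed twice.
\end{enumerate}
Put $D=(\L\U^{\ell-1})^2$ and $C=\U^{2\ell}$. By (ii), $D$ acts as the identity on $Z$. For $1\le i\le\ell-1$, write
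\[
D=(\L\U^{\ell-1-i})\,(\U^i\L\U^{\ell-1-i})\,\U^i,
\]
and let $\alpha$ be the join of the values of $A$ on $Z_i$. The join of the values of $\U^iA$ on $Z$ is also $\alpha$. By (iii), the middle factor produces the constant $\alpha$ on $Z$. The left factor has length $\ell-i$, so by \eqref{eq:constant} it produces the constant $\alpha$ on $Z_i$.

Thus $D_P$ is the upper approximation of the equivalence whose classes are $Z_1,\dots,Z_{\ell-1}$ and the singletons of $Z$. The same argument, with $C=\U^{\ell-i}\U^\ell\U^i$, shows that $C_P$ is the upper approximation of the equivalence whose classes are all the layers.

\smallskip\noindent\emph{Step 3: the implication.}
For a $\Theta$-word $f_1$, let $\tilde f_1$ be obtained by replacing each $\U_\theta$ by $V_\theta$ and each $\L_\theta$ by $V_\theta^d$. By (i) and \eqref{eq:constant}, $\tilde f_1D(A)$ equals $f_1(A|_Z)$ on $Z$ and equals $D(A)$ outside $Z$. It follows that $P$ satisfies the finite set $\Gamma$ consisting of
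\begin{gather}
\id\le D\le C,\quad DD\le D,\quad CC\le C,\quad \id\le D^dD,\quad \id\le C^dC,\label{eq:G1}\\
\U C=\L C,\qquad \U^\ell C=C,\label{eq:G2}\\
V_\nabla D=C,\qquad DV_\theta D=V_\theta D\quad(\theta\in\Theta),\label{eq:G3}\\
\tilde f_1D\le\tilde f_2D\quad\text{for each $f_1\le f_2$ in $\Sigma$}.\label{eq:G4}
\end{gather}
With $S=\tilde fD$ and $T=\tilde gD$, we have proved (1).

\smallskip\noindent\emph{Step 4: two equivalences.}
Let $L$ be connected. Suppose that an $L$-relation $R$ on $U$ satisfies $\Gamma$, and that $S(A_0)(x_0)\nleq T(A_0)(x_0)$. From here on, words are evaluated in $R$.

From $\id\le C$ we get $\U\mathbf1=\mathbf1$, and so $\U\overline\alpha=\overline\alpha$. Hence $\U$ is homogeneous, and so is every word. By \eqref{eq:G1} and Lemma~\ref{lem:crisp}, $D$ and $C$ are the upper approximations of symmetric crisp relations $\approx$ and $\equiv$. The other inequalities in \eqref{eq:G1} show that these are equivalences and that $\approx$ refines $\equiv$.

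Let $\mathcal D$ be the set of $L$-sets that are constant on each $\approx$-class. It is both the range of $D$ and its set of fixed points, and it is closed under $'$. By \eqref{eq:G3}, each $V_\theta$ maps $\mathcal D$ into itself. Hence so does each $V_\theta^d$.

\smallskip\noindent\emph{Step 5: restriction to one class.}
Let $X$ be a union of $\equiv$-classes. Since $CX=X$, \eqref{eq:G2} gives $\U X=\L X$, and so $\U(X')=(\U X)'$. Therefore
\[
\U X\vee(\U X)'=\U(X\vee X')=\mathbf1.
\]
As $L$ is connected, $\U X$ is crisp. It is again a union of $\equiv$-classes, because $C\U X=\U CX=\U X$.

For any $A$, we have $\U A\le\U(X\wedge A)\vee(\U X)'$. Taking the meet with $\U X$ gives the nontrivial half of $\U(X\wedge A)=\U X\wedge\U A$. We also have $\L(X\wedge A)=\L X\wedge\L A=\U X\wedge\L A$. By induction, $W(X\wedge A)=\U^iX\wedge W(A)$ for each word $W$ of length $i$. Since $\U^\ell X=X$ by \eqref{eq:G2},
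\begin{equation}\label{eq:local}
V_\theta(X\wedge A)=X\wedge V_\theta(A).
\end{equation}

Now let $X$ be the $\equiv$-class of $x_0$, and put $Y=X/{\approx}$. Restriction to $X$ gives a surjection $\mathcal D\to\F_L(Y)$ preserving $\vee$, $\wedge$, $'$ and constants. By \eqref{eq:local}, $V_\theta(A)|_X$ depends only on $A|_X$. So $V_\theta$ induces a homogeneous operator $\hat\U_\theta$ on $\F_L(Y)$, and each $\tilde f_1$ induces $\hat f_1$.

These operators satisfy $\Sigma$ by \eqref{eq:G4}. For crisp $\theta$, Lemma~\ref{lem:crisp} applies to $\hat\U_\theta$ and $\hat\U_{\theta^{-1}}$ and yields the crisp relation $\hat\theta$. The equation $V_\nabla D=C$ gives $\hat\nabla=Y\times Y$. Thus we have an interpretation. The restriction of $D(A_0)$ shows that $\hat f\nleq\hat g$.
\end{proof}

\subsection{Idempotent maps}

For a map $\pi\colon Z\to Z$ with $\pi\circ\pi=\pi$, put $\theta_\pi=\Delta\cup\{(z,\pi(z))\mid z\in Z\}$. Suppose that $\theta=\theta_\pi$ belongs to $\Theta$. By the absorption laws, both $\L_\theta\U_\theta$ and $\U_\theta\L_\theta$ denote the operator $A\mapsto A\circ\pi$. We write $\pi^*$ for the word $\L_\theta\U_\theta$. Since $\theta$ is reflexive and transitive, we have the laws
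\begin{equation}\label{eq:map}
\id\le\U_\theta,\qquad\U_\theta\U_\theta\le\U_\theta,\qquad\L_\theta\U_\theta=\U_\theta\L_\theta.
\end{equation}
The following lemma is a form of the classical description of McKinsey's axiom on transitive frames; see \cite{vB}.

\begin{lemma}\label{lem:map}
In any interpretation satisfying \eqref{eq:map}, there is a map $\hat\pi\colon Y\to Y$ such that $\pi^*$ is interpreted as $A\mapsto A\circ\hat\pi$.
\end{lemma}

\begin{proof}
The crisp relation $\hat\theta$ is reflexive and transitive. Fix $y\in Y$. We claim that some $w\in\hat\theta(y)$ satisfies $\hat\theta(w)=\{w\}$.

Otherwise, choose $s(w)\in\hat\theta(w)\setminus\{w\}$ for each $w\in\hat\theta(y)$. Then $s$ maps $\hat\theta(y)$ into itself. We define a set $X$ separately on each component of the graph with edges $\{w,s(w)\}$. If the component contains a periodic point, all its forward orbits end in one cycle of length at least two. We then put exactly one point of this cycle in $X$. If there is no periodic point, the component is a tree, and we put one class of its bipartition in $X$. Now every forward orbit of $s$ meets both $X$ and its complement. Hence $\hat\L_\theta\hat\U_\theta(X)(y)=1$ and $\hat\U_\theta\hat\L_\theta(X)(y)=0$, contradicting \eqref{eq:map}.

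For $w$ as in the claim and every $L$-set $A$,
\[
A(w)\le\hat\U_\theta\hat\L_\theta(A)(y)=\hat\L_\theta\hat\U_\theta(A)(y)\le A(w).
\]
So we may put $\hat\pi(y)=w$.
\end{proof}

\subsection{Homomorphisms}

Fix a finite algebra $N$. Let $Z=\{a,b,c\}$, and let $\Theta$ consist of all reflexive $N$-relations on $Z$. Let $\Pi$ be the monoid generated by the idempotent maps on $Z$. For each $\pi\in\Pi$ that is not idempotent, fix a factorization into idempotents. In this way every $\pi\in\Pi$ has a $\Theta$-word $\pi^*$ denoting $A\mapsto A\circ\pi$.

Let $\Sigma$ be the finite set of all laws in which each side is a product of at most three factors, each a letter or a word $\pi^*$. Every law used in this subsection belongs to $\Sigma$. In the next two lemmas, we fix an interpretation on a set $Y$, over an algebra $L$, that satisfies $\Sigma$.

By Lemma~\ref{lem:map}, each $\pi^*$ is interpreted by composition with a map $\hat\pi$. The laws $\pi^*\sigma^*=(\sigma\circ\pi)^*$ give $\widehat{\sigma\circ\pi}=\hat\sigma\circ\hat\pi$. If $\kappa_z$ is the constant map with value $z$, then the law $\exists\kappa_z^*=\kappa_z^*$ shows that $\hat\kappa_z$ is constant. We denote its value by $\hat z$. Then $\hat\pi(\hat z)=\widehat{\pi(z)}$.

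We write a map as the triple of its values at $a,b,c$, and put
\[
p=(a,b,b),\quad r=(a,c,c),\quad t=(b,b,c),\quad v=(a,b,a),\quad q=(b,a,a).
\]
The first four maps are idempotent, and $q=p\circ(a,a,c)\circ(c,b,c)\circ p$ belongs to $\Pi$ as well. The key point is that the range of $\hat p$ cannot be larger than that of $p$.

\begin{lemma}\label{lem:two}
The range of $\hat p$ is $\{\hat a,\hat b\}$.
\end{lemma}

\begin{proof}
Both points are fixed by $\hat p$. Let $\varepsilon$ be the equivalence with classes $\{a\}$ and $\{b,c\}$, and let $\eta=\nabla\setminus\{(b,c),(c,b)\}$. We use the laws
\[
p^*\le\U_\varepsilon,\qquad r^*\le\U_\varepsilon,\qquad
\forall\,\U_\varepsilon\le\exists\,t^*\L_\eta,\qquad
\L_\eta\le\id,\qquad \kappa_b^*\L_\eta\le p^*.
\]
The third one is the distributive law
\[
A(a)\wedge\big(A(b)\vee A(c)\big)\le\big(A(a)\wedge A(b)\big)\vee\big(A(a)\wedge A(c)\big).
\]
The fifth one says that $A(a)\wedge A(b)\le A(p(z))$, and the others are immediate.

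Consider the crisp set
\[
B=\{\hat b\}\cup\{y\in Y\mid\hat r(y)=y\text{ and }\hat p(y)\ne\hat b\}.
\]
For each $y$, either $\hat p(y)=\hat b\in B$ or $\hat r(y)\in B$, because $r\circ r=r$ and $p\circ r=p$. The first two laws give $\hat\U_\varepsilon(B)=\mathbf1$. By the third law, the crisp set $\hat\L_\eta(B)$ contains a point $w$ in the range of $\hat t$. By the fourth, $w\in B$. Since $p\circ t=\kappa_b$, we have $\hat p(w)=\hat b$, and therefore $w=\hat b$.

The fifth law now shows that $B$ contains the range of $\hat p$. Any point $y\ne\hat b$ of this range thus satisfies $\hat r(y)=y$. From $v\circ p=p$ and $v\circ r=\kappa_a$, we get $y=\hat v(y)=\hat v(\hat r(y))=\hat a$.
\end{proof}

For $k\in N$, let $\U_k$ and $\L_k$ be the letters of the relation with value $1$ on the diagonal and value $k$ elsewhere. Put $\mu_k=\forall\,\U_k$. On $\F_N(Z)$ we have
\[
\U_k(A)=A\vee(\overline k\wedge\exists A),\qquad
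\mu_k(A)=\forall A\vee(\overline k\wedge\exists A).
\]
In particular, $\mu_kp^*(I_a)=\overline k$. These formulas also give the following laws, for all $j,k\in N$:
\begin{gather}
\mu_kp^*=\mu_kq^*,\qquad \mu_k^d=\mu_{k'},\qquad \mu_0=\forall,\label{eq:neg}\\
\id\le\U_k,\qquad p^*\U_kp^*=\U_kp^*,\qquad \U_j\U_k=\U_{j\vee k}.\label{eq:join}
\end{gather}
Here $\mu_k^d$ is the word $\exists\,\L_k$.

\begin{lemma}\label{lem:hom}
If the interpretation does not satisfy $\mu_mp^*\le\mu_np^*$, then there is a homomorphism $h\colon N\to L$ with $h(m)\nleq h(n)$.
\end{lemma}

\begin{proof}
If $\hat a=\hat b$, then every $A\circ\hat p$ is constant by Lemma~\ref{lem:two}. Homogeneous operators fix constants, so the inequality would hold. Thus $\hat a\ne\hat b$.

Put $X=I_{\hat a}\circ\hat p$. The map $\hat p$ has value $\hat a$ on $X$ and value $\hat b$ on $X'$, and $\hat b\in X'$. Since $q=q\circ p$ and $\hat q$ interchanges $\hat a$ and $\hat b$, we have $X'=I_{\hat a}\circ\hat q$. The values of $\hat\mu_k$ are constant $L$-sets. By the first law in \eqref{eq:neg}, we can therefore define $h(k)\in L$ by
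\[
\hat\mu_k(X)=\hat\mu_k(X')=\overline{h(k)}.
\]
The other two laws in \eqref{eq:neg} give $h(k')=h(k)'$ and $h(0)=0$.

By the first two laws in \eqref{eq:join}, $\hat\U_k(X)$ equals $1$ on $X$ and is constant on $X'$. The meet of its values is $h(k)$, so $\hat\U_k(X)=X\vee\overline{h(k)}$. By the last law and homogeneity,
\[
X\vee\overline{h(j\vee k)}=\hat\U_j\big(X\vee\overline{h(k)}\big)=X\vee\overline{h(j)}\vee\overline{h(k)}.
\]
Evaluating at $\hat b$, we see that $h$ preserves joins. Hence $h$ is a homomorphism.

Finally, let $A$ be any $L$-set. Then $A\circ\hat p$ has a constant value $\alpha$ on $X$ and a constant value $\beta$ on $X'$. It lies above $\overline\alpha\wedge X$, $\overline\beta\wedge X'$ and $\overline{\alpha\wedge\beta}$, and below $\overline\alpha\vee X'$, $\overline\beta\vee X$ and $\overline{\alpha\vee\beta}$. By homogeneity, the value of $\hat\mu_k(A\circ\hat p)$ lies between
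\[
(\alpha\wedge h(k))\vee(\beta\wedge h(k))\vee(\alpha\wedge\beta)
\quad\text{and}\quad
(\alpha\vee h(k))\wedge(\beta\vee h(k))\wedge(\alpha\vee\beta).
\]
These two elements are equal by the median identity of distributive lattices. So $h(m)\le h(n)$ would imply $\hat\mu_m(A\circ\hat p)\le\hat\mu_n(A\circ\hat p)$ for all $A$, contrary to the assumption.
\end{proof}

\begin{proposition}\label{prop:iota}
Let $N$ be a finite algebra and let $m\nleq n$ in $N$. There is an implication $\iota(N,m,n)$ such that, for every algebra $L$, the following are equivalent:
\begin{enumerate}
\item there is a homomorphism $h$ from $N$ to a direct factor of $L$ with $h(m)\nleq h(n)$;
\item $\iota(N,m,n)\notin\Impf(L)$.
\end{enumerate}
If $L$ is finite, they are also equivalent to
\begin{enumerate}[start=3]
\item $\iota(N,m,n)\notin\Imp(L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:general} to the above $\Theta$ and $\Sigma$, with $f=\mu_mp^*$ and $g=\mu_np^*$. We obtain an $N$-relation $P$ on a finite universe and an implication $\Gamma\to(S\le T)$, which we take as $\iota(N,m,n)$.

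Let $h\colon N\to L_e$ be as in (1). For every word $W$ and crisp set $X$, we have $W_{h\circ P}(X)=h\circ W_P(X)$. By Lemma~\ref{lem:preserve}(1), the $L_e$-relation $h\circ P$ satisfies $\Gamma$. For this relation, $S(I_a)(a)=h(m)$ and $T(I_a)(a)=h(n)$. So the implication is not in $\Impf(L_e)$, and (2) follows from Lemma~\ref{lem:preserve}(3). Clearly, (2) implies (3).

Conversely, assume (2), or assume (3) with $L$ finite. In either case the implication fails over a finite subalgebra $K$ of $L$, by Lemma~\ref{lem:preserve}(2) or by taking $K=L$. By Lemmas~\ref{lem:factors} and~\ref{lem:preserve}(3), it fails over a direct factor $K_e$ that is connected or contains $\mathbf4$. Note that $K_e$ is a subalgebra of the direct factor $L_e$ of $L$. If $K_e$ is connected, Theorem~\ref{thm:general}(2) and Lemma~\ref{lem:hom} give the required homomorphism. If $K_e$ contains $\mathbf4$, it exists because $N$ embeds in a power of $\mathbf4$.
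\end{proof}

\section{From implications to quasivarieties}\label{sec:main}

\subsection{Comparing two algebras}

We are ready to answer the question of the introduction.

\begin{theorem}\label{thm:main}
For nontrivial complete De~Morgan Heyting algebras $L$ and $M$, the following are equivalent:
\begin{enumerate}
\item $\Impf(L)\subseteq\Impf(M)$;
\item $M\in\Q(L)$;
\item $\Q(M)\subseteq\Q(L)$.
\end{enumerate}
If $L$ and $M$ are finite, they are also equivalent to
\begin{enumerate}[start=4]
\item $\Imp(L)\subseteq\Imp(M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). Let $N$ be a finite subalgebra of $M$ and let $m\nleq n$ in $N$. Proposition~\ref{prop:iota}, applied to the inclusion of $N$ in $M$, shows that $\iota(N,m,n)\notin\Impf(M)$. Then $\iota(N,m,n)\notin\Impf(L)$. The same proposition gives a homomorphism $h$ from $N$ to a direct factor of $L$ with $h(m)\nleq h(n)$. By Lemma~\ref{lem:Q}, (2) holds. For finite algebras, the same argument derives (2) from (4).

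Assume (2). Each finite subalgebra $N$ of $M$ embeds in a finite product $K$ of direct factors of $L$. By Lemma~\ref{lem:preserve},
\[
\Impf(L)\subseteq\Impf(K)\subseteq\Impf(N).
\]
Intersecting over all $N$ gives (1). If $L$ and $M$ are finite, take $N=M$. Then $K$ is finite, so the same inclusions hold for $\Imp$, and (4) follows.

Finally, (1) implies $\Impf(L)\subseteq\Impf(M_e)$ for every direct factor $M_e$. By the first paragraph, $M_e\in\Q(L)$. This gives (3), and (3) trivially implies (2).
\end{proof}

\begin{corollary}
\begin{enumerate}
\item For finite algebras $L$ and $M$, it is decidable whether $\Imp(L)\subseteq\Imp(M)$.
\item For every algebra $L$, we have $\Impf(\mathbf4)\subseteq\Impf(L)\subseteq\Impf(\mathbf2)$. The second inclusion is an equality if and only if $L$ is a Boolean algebra with $'$ as complementation.
\end{enumerate}
\end{corollary}

\begin{proof}
For finite algebras, condition (2) of Lemma~\ref{lem:Q} is a finite check. For the second claim, note that $\Q(\mathbf4)$ is the class of all De~Morgan algebras, $\Q(\mathbf2)$ is the class of Boolean algebras, and $\mathbf2$ is a subalgebra of $L$.
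\end{proof}

\subsection{Chains and graphs}

\begin{corollary}\label{cor:chains}
We have $\Impf(\mathbf3)\subsetneq\Impf(\mathbf C_4)\subsetneq\Impf(\mathbf2)$. If an algebra $L$ is a chain with more than two elements, then
\[
\Impf(L)=\begin{cases}
\Impf(\mathbf3)&\text{if $'$ has a fixed point},\\
\Impf(\mathbf C_4)&\text{otherwise}.
\end{cases}
\]
\end{corollary}

\begin{proof}
A chain is its own only direct factor. It is a Kleene algebra, so it belongs to $\Q(\mathbf3)$. If $'$ has a fixed point, then $\mathbf3$ embeds in $L$, and $\Q(L)=\Q(\mathbf3)$.

Otherwise, there is $u\in L$ with $0<u<u'$, and so $\mathbf C_4$ embeds in $L$. For each such $u$, collapsing the four intervals
\[
\{x\mid x<u\},\quad\{x\mid u\le x<x'\},\quad\{x\mid x'<x\le u'\},\quad\{x\mid u'<x\}
\]
gives a homomorphism $L\to\mathbf C_4$. These homomorphisms separate any $x<y$: take $u=y$ if $y<y'$, take $u=x'$ if $x'<x$, and take any such $u$ in the remaining case. Hence $\Q(L)=\Q(\mathbf C_4)$.

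The inclusions $\Q(\mathbf2)\subseteq\Q(\mathbf C_4)\subseteq\Q(\mathbf3)$ are strict. Indeed, $\mathbf C_4$ is not Boolean, and the quasi-identity ``$x=x'$ implies $0=1$'' holds in $\mathbf C_4$ but not in $\mathbf3$. Now apply Theorem~\ref{thm:main}.
\end{proof}

To count the possibilities in general, we use the connection between graphs and De~Morgan algebras, as in \cite{Prenosil}. Graphs are finite, undirected and without loops. For a graph $G$ with vertex set $V\neq\emptyset$, let
\[
L_G=\{(A,B)\mid A,B\subseteq V,\text{ and $B$ contains all neighbours of vertices in $A$}\}.
\]
With componentwise unions and intersections, and with $(A,B)'=(V\setminus B,V\setminus A)$, this is a finite algebra. An element $(A,B)$ is central exactly when $A=B$. So if $G$ is a connected graph, $L_G$ is its own only direct factor.

\begin{lemma}\label{lem:graph}
Suppose that $H$ has no isolated vertices. If there is a homomorphism $h\colon L_H\to L_G$, then there is a graph homomorphism $G\to H$.
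\end{lemma}

\begin{proof}
For a vertex $w$ of $H$, let $x_w=(\{w\},H(w))$, where $H(w)$ is the set of neighbours of $w$. Then $\bigvee_wx_w=1$. Moreover, $x_w\le x_u'$ whenever $u$ and $w$ are not adjacent, including the case $u=w$. Write $h(x_w)=(A_w,B_w)$. The sets $A_w$ cover the vertices of $G$. For nonadjacent $u,w$ we have $A_w\cap B_u=\emptyset$, so no edge joins $A_w$ to $A_u$. Thus we obtain a graph homomorphism by sending each vertex of $G$ to some $w$ such that $A_w$ contains it.
\end{proof}

\begin{corollary}\label{cor:continuum}
There are implications $\iota_1,\iota_2,\dots$ with the following property. For every nonempty set $J$ of positive integers, there is an algebra $L$ such that
\[
\iota_j\in\Imp(L)\iff\iota_j\in\Impf(L)\iff j\notin J.
\]
Hence there are exactly $2^{\aleph_0}$ sets of the form $\Imp(L)$, and exactly $2^{\aleph_0}$ of the form $\Impf(L)$.
\end{corollary}

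\begin{proof}
Erd\H{o}s \cite{Erdos} proved that there are finite graphs whose girth and chromatic number are both arbitrarily large. So we can choose connected graphs $G_1,G_2,\dots$, none bipartite, such that both the girth and the chromatic number of $G_j$ exceed the number of vertices of $G_i$ whenever $i<j$. For $i<j$, the chromatic numbers rule out a homomorphism $G_j\to G_i$. A homomorphism $G_i\to G_j$ would have a forest as its image, making $G_i$ bipartite. By Lemma~\ref{lem:graph}, there are no homomorphisms between $L_{G_i}$ and $L_{G_j}$ for $i\ne j$.

Put $\iota_j=\iota(L_{G_j},1,0)$. By Proposition~\ref{prop:iota}, $\iota_j\notin\Impf(L_{G_j})$, while $\iota_j\in\Imp(L_{G_i})$ for $i\ne j$. By Lemma~\ref{lem:preserve}(3), the algebra $L=\prod_{i\in J}L_{G_i}$ has the required property. The upper bound holds because there are only countably many implications.
\end{proof}

\subsection{The unit interval and infinite universes}

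By Corollary~\ref{cor:chains}, $\Impf([0,1])=\Impf(\mathbf3)$. Our last theorem shows that this equality fails for $\Imp$. In particular, condition (4) of Theorem~\ref{thm:main} is not equivalent to the others for arbitrary algebras.

\begin{theorem}\label{thm:interval}
There is an implication that belongs to $\Imp(L)$ for every nontrivial finite Kleene algebra $L$, but does not belong to $\Imp([0,1])$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:general} with $M=[0,1]$. Let $Z$ be the set of pairs $(s,x)$, where $x\in[0,1]$ and $s\colon[0,1]\to\{0,1\}$ is any map. Let $\varepsilon$, $\delta$ and $\eta$ be the kernels of the maps sending $(s,x)$ to $x$, to $(x,s(x))$ and to $s$, respectively.

For $i\in\{0,1\}$, put $z_i=(\overline i,i)$ and $\pi_i(s,x)=(\overline i,x)$, and let $\kappa_i$ be the constant map with value $z_i$. Let $p$ fix $z_1$ and send every other point to $z_0$. These five maps are idempotent. Define
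\[
\gamma_0(s,x)=x\wedge s(x),\qquad\gamma_1(s,x)=x\vee s(x).
\]
Let $\tau_i$ be the reflexive relation with $\tau_i(z,w)=\gamma_i(z)$ for $w\ne z$. The system $\Theta$ consists of $\Delta,\nabla,\varepsilon,\delta,\eta,\tau_0,\tau_1$, together with $\theta_\pi$ and its converse for each of the five idempotent maps $\pi$.

Put $\nu_i=\U_{\tau_i}p^*$. Since $\U_{\tau_i}(B)=B\vee(\gamma_i\wedge\exists B)$ and $\gamma_i(z_1)=1$, we have
\begin{equation}\label{eq:nu}
\nu_i(A)=\overline{A(z_0)}\vee\big(\gamma_i\wedge\overline{A(z_1)}\big).
\end{equation}
Let $\Sigma$ consist of \eqref{eq:map} for the five maps and the following laws, where $i\in\{0,1\}$:
\begin{gather}
\exists\kappa_i^*=\kappa_i^*,\qquad\pi_i^*\le\U_\varepsilon,\qquad
\U_\delta\nu_0=\nu_0,\qquad\L_\delta\nu_1=\nu_1,\label{eq:I1}\\
\pi_0^*\nu_0\le\kappa_0^*,\qquad\kappa_1^*\le\pi_1^*\nu_1,\qquad
\pi_1^*\nu_0=\pi_0^*\nu_1,\label{eq:I2}\\
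\forall\,\U_\varepsilon\L_\delta\le\exists\,\L_\eta,\label{eq:I3}\\
\L_\eta\nu_1\le\U_\eta\nu_0.\label{eq:I4}
\end{gather}

We check that these are laws. Lines \eqref{eq:I1} and \eqref{eq:I2} follow from the definitions and \eqref{eq:nu}. For \eqref{eq:I3}, put $B(x,i)=\inf\{A(s,x)\mid s(x)=i\}$. The left side has value $\inf_x\max\{B(x,0),B(x,1)\}$. Choose $s$ so that $B(x,s(x))$ is this maximum for each $x$. Then the left side is at most $\inf_xA(s,x)$, which is at most the right side. By \eqref{eq:nu}, law \eqref{eq:I4} follows from
\[
\inf_x\gamma_1(s,x)=\inf s^{-1}(0)\le\sup s^{-1}(1)=\sup_x\gamma_0(s,x),
\]
where $\inf\emptyset=1$ and $\sup\emptyset=0$. If the middle inequality failed, a number strictly between its two sides would belong to neither $s^{-1}(0)$ nor $s^{-1}(1)$.

Take $f=\kappa_1^*$ and $g=\kappa_0^*$ in Theorem~\ref{thm:general}. Since $f\le g$ is not a law, the resulting implication fails for the $[0,1]$-relation $P$.

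Suppose that it also fails over a finite Kleene algebra $L$. No direct factor of $L$ contains $\mathbf4$. By Lemmas~\ref{lem:factors} and~\ref{lem:preserve}(3), we may therefore assume that $L$ is connected. Then some interpretation over $L$ satisfies $\Sigma$ but not $\kappa_1^*\le\kappa_0^*$. By Lemma~\ref{lem:map} and \eqref{eq:I1}, each $\hat\kappa_i$ is a constant map, say with value $y_i$. So there is an $L$-set $A$ with $A(y_1)\nleq A(y_0)$.

Choose a bounded lattice homomorphism $\chi\colon L\to\{0,1\}$ with $\chi(A(y_i))=i$. As $L$ is finite, $\chi$ preserves all joins and meets. It therefore commutes with the approximations of crisp relations. Consider the crisp sets
\[
X_i=\chi\circ\hat\nu_i(A),\qquad X=X_1\setminus X_0.
\]
By \eqref{eq:I1}, $\hat\L_\delta$ fixes both $X_1$ and $X_0'$, so $\hat\L_\delta(X)=X$. By \eqref{eq:I2}, every $y$ satisfies
\[
\hat\pi_0(y)\notin X_0,\qquad\hat\pi_1(y)\in X_1,\qquad
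\hat\pi_1(y)\in X_0\iff\hat\pi_0(y)\in X_1.
\]
If both sides of the equivalence are true, then $\hat\pi_0(y)\in X$. If both are false, then $\hat\pi_1(y)\in X$. The laws $\pi_i^*\le\U_\varepsilon$ now give $\hat\U_\varepsilon\hat\L_\delta(X)=\mathbf1$. By \eqref{eq:I3}, there is a point $y$ with $\hat\eta(y)\subseteq X$. Then $y\in\hat\L_\eta(X_1)$ and $y\notin\hat\U_\eta(X_0)$, contradicting \eqref{eq:I4}.
\end{proof}

\section*{Some concluding remarks}

The correspondences of \cite{Pang,JK} have the same form over all complete De~Morgan Heyting algebras. In contrast, the implications between inequalities that are valid on finite universes carry exactly the information contained in $\Q(L)$. For finite algebras, the same is true on arbitrary universes. The separating implications constructed here use long words and many premises, and we have not tried to shorten them.

We have not classified the sets $\Imp(L)$ for infinite $L$. Theorem~\ref{thm:interval} shows that $\Q(L)$ is not enough for this purpose. In particular, we do not know whether $\Imp(\mathbf4)\subseteq\Imp([0,1])$.

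\end{document}
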